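# Data-Rate Limits for Quantized Optimization Over Switching Directed Networks With Unknown Listeners

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter asks how fast any algorithm can minimize a sum of $n$ twice continuously differentiable, strongly convex costs on $\mathbb R^m$ when each agent broadcasts one of $K$ symbols per time slot. The digraph may switch and be unbalanced, but it is strongly connected in every slot. Each agent has at most $\Delta$ potential listeners and is told neither which nor how many of them are listening. Write the asymptotic error after $k$ slots as $e^{-\gamma k}$. A randomized zero-gradient-sum (ZGS) algorithm is shown to attain every $\gamma<\ln K/(2m\Delta)$. The main result is a converse. If $\Delta\ge2$ and $\Delta\ln(Kn)=o(\sqrt n)$, there are networks on which no algorithm exceeds $(1+o(1))\ln K/(m\Delta)$, even for quadratic costs with identity Hessians. In this range, the optimal worst-case exponent is therefore determined within a factor $2+o(1)$.

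Yuan, Shi and He [1] combined the ZGS method [2] with zooming-in quantization [3] and event-triggered broadcasts. They studied linear convergence over weight-balanced digraphs with an infinite-level quantizer, and left open both unbalanced networks and the rate under finitely many levels. Finite-level algorithms with linear convergence are known on fixed networks [4], [5], including unbalanced ones [6]. On switching digraphs, linear convergence is possible with real-valued messages and known out-degrees [7]. These results analyze particular iterations. They do not say which rate the channels permit.

Existing converses do not settle this either. Oracle bounds restrict the form of the iteration and use high dimension [8]. Bit-counting bounds [9], [10] and the cut-set bound for summation [11] limit the exponent to order $\ln K/m$, with no loss from the network. Anonymous agents that do not know their out-degrees cannot compute averages [12], but labels remove that obstruction. The closest work is by Kuhn and Oshman [13], who showed that double counting makes aggregation slow in an unknown directed broadcast network. Their graph is fixed, so it can be learned once, and their bound does not affect an asymptotic exponent.

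This letter shows that under switching, unknown listeners impose a cost on every digit of the solution. The contributions are as follows.

1) A converse is proved for all randomized algorithms, with arbitrary memory, coding and triggering rules. It holds even for independent random switching with a known law. To my knowledge, it is the first such bound on the linear exponent that decays with the degree or size of the network.

2) An algorithm using labels, Hessians and shared randomness matches the converse within a factor $2+o(1)$ in the range above. It needs no bounds on curvature or on the minimizer. Thus serving one potential listener at a time is optimal up to this factor in the worst case.

3) If every link may occur and $K$ is fixed, the optimal exponent is $O(\ln n/(m\sqrt n))$. On any known fixed strongly connected digraph, it is at least $\ln K/(2m)$.

**Notations:** Logarithms are natural. $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy. The divergence $d(a\|b)$ between Bernoulli laws satisfies
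$$\frac{(a-b)^2}{2\max\{a,b\}}\le d(a\|b)\le\frac{(a-b)^2}{b(1-b)}.\tag{1}$$
Two standard facts are used.

- (F1) If $A_1,\dots,A_r$ are independent given $C$, then $\sum_jI(A_j;Y|C)\le I(A_1,\dots,A_r;Y|C)$. Likewise, relative entropy with respect to a product law is at least the sum of the marginal relative entropies.
- (F2) If $A$ and $B$ are independent given $C$, then $I(A;Y|C)\le I(A;Y|B,C)$.

**Preliminaries and algorithm description:** Agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, seek the minimizer $x^*$ of $F=\sum_if_i$, where only agent $i$ knows $f_i$.

*Assumption 1:* Each $f_i:\mathbb R^m\to\mathbb R$ is twice continuously differentiable and strongly convex.

*Assumption 2:* A digraph $\mathcal H$ of potential links, with out-degrees at most $\Delta$, is known to all agents. In slot $k$, the active links form a strongly connected spanning subgraph $\mathcal G(k)$ of $\mathcal H$. The sequence $\{\mathcal G(k)\}$ is unknown and arbitrary, but does not depend on the algorithm's random choices.

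In each slot, every agent broadcasts one of $K\ge2$ symbols. If $i\to j$ is active, agent $j$ receives the symbol together with the label $i$. The symbol and the estimate $x_i(k)$ may be any measurable functions of $f_i$, the agent's label, its past receptions and a shared random seed. Treating silence as a symbol includes event-triggered schemes with $K-1$ messages.

An algorithm *attains* $\gamma$ on $\mathcal H$ if, for all admissible costs and graph sequences,
$$\limsup_{k\to\infty}\frac1k\ln\max_i\|x_i(k)-x^*\|\le-\gamma\quad\text{almost surely}.$$
Let $\gamma^*(n,\Delta)$ be the supremum of the attained exponents, minimized over all strongly connected $\mathcal H$ with $n$ nodes and out-degrees at most $\Delta$.

By strong connectivity, the agents can compute the OR of their bits in $n-1$ slots, each repeating a 1 once it holds or hears one. Any finite string can be announced to everyone in this way. We call this *flooding*.

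The algorithm relies on a routine that adds vectors $z_i\in\{-M,\dots,M\}^m$. It uses the reduce-and-broadcast pattern [11], random rateless codes and backpressure scheduling [14], [15]. Fix a large integer $\ell$, and put $A=n^2\ell^2$.

*Jobs.* Shift the entries by $M$ and expand them in base $\lfloor K^{\ell^2}/n\rfloor$. Each digit position of each coordinate is a job. Any partial sum of a job fits into a block of $\ell^2$ symbols.

*States.* A job is either *collecting*, with a set of at least two agents holding partial sums, or *spreading*, with a nonempty set of agents knowing the total. A move along $i\to j$ sends one block.

- In a collecting move, $i$ hands its partial sum to $j$, which adds it to any it already holds. Spreading begins when one holder remains.
- In a spreading move, $i$ tells $j$ the total.

In the initial state all agents hold their own digits, and in the final state all know the total. There are at most $2^{n+1}$ states. The *height* of the initial state is $\ell^4$, that of the final state is $0$, and that of any other state is the number of jobs in it.

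*Scheduling.* There are $\ell^4$ epochs, each of $\ell^2$ frames. At the start of an epoch, each link $e$ selects a move along $e$ with the largest drop in height. If the drop is below $A$, the link idles. Otherwise it applies this move to one job after another throughout the epoch. Links take distinct jobs by a public rule. Dummy jobs are started only when no real job is available in the initial state. Transfers unfinished at the end of an epoch are cancelled.

*Encoding and decoding.* A frame has $\ell$ data slots. In a data slot, the seed selects at most one out-link of each agent, each with probability $1/\Delta$. The agent broadcasts the code symbol of that link's current block. The seed supplies an independent uniform code symbol for every link, slot and block value. A receiver decodes when exactly one value agrees with all symbols it has heard for the block. At the end of each frame, one acknowledgment bit per link is flooded, using at most $n^3$ slots. Hence all job states are public.

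*Completion.* If at most $n^2+2^{n+1}\ell^4$ real jobs are unfinished after the last epoch, their original digits are flooded. Otherwise all agents declare failure.

The optimization algorithm runs in stages $h=1,2,\dots$. All agents use a common point $x$ as their estimate.

1) Go through a fixed enumeration of $\mathbb Q^m$. At each point $x$, flood the gradients $g_i$, rounded to the grid $4^{-h}\mathbb Z^m$. Stop when $\|\sum_ig_i\|_\infty\le n4^{-h}$.

2) Flood the Hessians $P_i$ at $x$, rounded to the same precision, and put $P=\sum_iP_i$. If $P$ is singular, start the next stage. Otherwise set $y_i=g_i-\frac1n\sum_jg_j$ and $s=2^{-h}$.

3) Compute $\rho_i=P^{-1}(\nabla f_i(x)-y_i)$, and test by flooding whether some $\|\rho_i\|_\infty>s$. This event triggers the next stage.

4) Round $M\rho_i/s$ to the nearest integer vector $z_i$. Repeat the summation routine until it succeeds. With $v=(s/M)\sum_iz_i$, update
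$$x\leftarrow x-v,\qquad y_i\leftarrow y_i+\frac sMPz_i-P_iv,\qquad s\leftarrow\frac sM,\tag{2}$$
and return to step 3.

*Remark 1:* Update (2) preserves $\sum_iy_i=0$ exactly. This is the ZGS invariant [2], and here it needs no weight balance. It gives
$$\nabla F(x)=P\sum_i\rho_i.\tag{3}$$
Thus (2) is a quantized Newton-type step; see [16] for earlier methods of this kind.

**Main results:** We first establish the achievable rate.

*Lemma 1:* For each $\eta\in(0,1)$, one can choose $\ell$ and $M\ge 2$ so that the summation routine lasts a fixed number $T_0$ of slots, with
$$\frac{\ln M}{T_0+n}\ge(1-\eta)\frac{\ln K}{2m\Delta}.$$
The routine never returns a wrong sum. It fails with probability at most $\eta$, whatever the inputs, graphs and earlier history.

*Proof:* All asymptotics refer to $\ell\to\infty$. Completion takes $O(\ell^6)$ slots, so after padding, $T_0=(1+o(1))\ell^7$. Take the largest $M$ that needs at most $(1-\eta/2)\ell^5/(2\Delta)$ jobs. Each digit carries $(1-o(1))\ell^2\ln K$ nats, which gives the stated inequality. Decoding is never wrong, since the true value always agrees with the symbols heard.

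A block remains ambiguous after $\ell^2+\ell$ heard symbols with probability at most $K^{-\ell}$. Suppose link $e$ is active in $n_e$ of the $\ell^3$ data slots of an epoch. By Hoeffding's inequality, it is both active and selected at least $n_e/\Delta-\ell^2$ times, except with probability $e^{-2\ell}$. There are polynomially many blocks and epochs. So with probability $1-o(1)$, in every epoch each non-idle link completes
$$a_e\ge\frac{n_e}{\Delta(\ell^2+2\ell)}-2$$
moves. Assume this event.

At most $A$ jobs are handled per epoch. The idling rule therefore ensures that jobs are available for every selected move and that heights stay in $[0,\ell^4]$. Let $w_e$ be the drop selected by $e$, with $w_e=0$ if it idles.

In any $\mathcal G(k)$, collecting along an in-tree and then spreading along an out-tree with the same root leads from the initial state to the final state. Each link is used at most twice, and the drops total $\ell^4$. Hence $\sum_{e\in\mathcal G(k)}w_e\ge\ell^4/2-n^2A$. Summing over the data slots of an epoch yields
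$$\sum_ea_ew_e\ge(1-o(1))\frac{\ell^5}{2\Delta}.$$

Let $\Phi$ be half the sum of the squared heights of the intermediate states. If $b$ jobs leave the initial state in an epoch, then $\Phi$ increases by at most $\ell^4b-\sum_ea_ew_e+2A^2$. Since $\Phi$ starts at zero and stays nonnegative, at least $(1-o(1))\ell^5/(2\Delta)$ jobs leave the initial state in total.

This exceeds the number of real jobs, so a dummy job was started. At that moment at most $n^2$ real jobs remained in the initial state. At most $2^{n+1}\ell^4$ jobs lie in intermediate states, so completion succeeds. ■

*Theorem 1:* Under Assumptions 1 and 2, for every $\gamma<\ln K/(2m\Delta)$ the algorithm, with suitable $\ell$ and $M$, attains $\gamma$ on $\mathcal H$.

*Proof:* Step 1 terminates, because rational points close to $x^*$ pass its test. By strong convexity, the accepted point is within $O(4^{-h})$ of $x^*$. Thus $P_i\to\nabla^2f_i(x^*)$ as $h\to\infty$. For large $h$, the inverse $P^{-1}$ is bounded, and initially $\|\rho_i\|_\infty=O(4^{-h})\le s$.

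As long as the tests in step 3 pass, $\|v\|_\infty\le ns$. All iterates of the stage therefore stay within $O(2^{-h})$ of $x^*$. Let $\bar P_i$ be the average Hessian of $f_i$ on the segment from $x$ to $x-v$. By (2), the next residual is
$$\rho_i^+=\Big(\rho_i-\frac sMz_i\Big)+P^{-1}(P_i-\bar P_i)v.$$
The first term has sup norm at most $s/(2M)$. By continuity of the Hessians, so does the second once $h$ is large. Then $\|\rho_i^+\|_\infty\le s/M$, and the next test passes too. Consequently some stage never ends.

In that stage, (3) and strong convexity give $\|x-x^*\|=O(s)$. Each summation attempt, including its test, takes at most $T_0+n$ slots. It succeeds with conditional probability at least $1-\eta$, and each success divides $s$ by $M$. By the strong law for bounded martingale differences, the algorithm attains $(1-\eta)^2\ln K/(2m\Delta)$. Choose $\eta$ small enough. ■

Next, the factor $\Delta$ is shown to be unavoidable.

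*Theorem 2:* Let $2\le\Delta\le n/4$ and $0<\varepsilon\le0.1$, and let $\tau\ge1$ be an integer. There is a digraph $\mathcal H$ with $n$ nodes and out-degrees at most $\Delta$ on which every attained exponent satisfies
$$\gamma\le\frac{\ln K}{m\Delta}\left(1+6\varepsilon+\frac{5000\,\Delta^2\ln\Delta\,\ln(K^\tau\Delta/\varepsilon)}{\varepsilon^3n}\right).\tag{4}$$
This holds even if the algorithm must work only for costs $f_i(x)=\frac12\|x-X_i\|^2$ with $X_i\in[0,1]^m$, and only for graphs that switch at multiples of $\tau$.

In the hard network, many sources are heard by $\Delta$ relays, and a symbol is occasionally heard more than once. The relays have too little capacity to report what they heard from a typical source. We show that their broadcasts can then be reproduced while they all hear essentially the same $1/\Delta$ fraction of that source's symbols.

The direct-sum step, which conditions on an auxiliary variable, follows [17]. The sequential coupling is in the style of [18], and its use here was suggested by the spread lemma [19].

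Define a *listener pattern* $E\in\{0,1\}^\Delta$ as follows. Draw a *primary* index $J$ uniformly and set $E_J=1$. Make the other coordinates independent Bernoulli variables with mean $\alpha=\varepsilon/\Delta$. Each $E_j$ then has mean $p\le(1+\varepsilon)/\Delta\le0.55$.

*Lemma 2:* Let $(J,E)$ consist of $T$ independent copies of this pair, and let $E_j\in\{0,1\}^T$ collect the $j$th coordinates. If $Y$ is discrete and independent of $J$ given $E$, then
$$\sum_{j=1}^\Delta I(E_j;Y)\le\frac{101\ln\Delta}{\varepsilon}\,I(E;Y|J).$$

*Proof:* First let $T=1$. By the chain rule and (F2),
$$I(E_j;Y)\le I(\mathbf 1_{J=j};Y)+I(E_j;Y|J).$$
By (F1), the last terms sum to at most $I(E;Y|J)$. It remains to bound the first terms.

Fix $Y=y$, and let $f(e)=\Pr(E=e|y)/\Pr(E=e)$. Put
$$g_j=\mathbb E[f(E)|J=j],\qquad g_{jk}=\mathbb E[f(E)|J=j,E_k=1]\quad(k\ne j).$$
Then $\Pr(J=j|y)=g_j/\Delta$. Also $g_{jk}=g_{kj}$, because both conditions give $E$ the same law.

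The quantity $I(E;Y|J)$ is the average over $y$ of
$$\mathcal E=\frac1\Delta\sum_j\mathbb E\big[f(E)\ln(f(E)/g_j)\,\big|\,J=j\big].$$
Write $\varphi(a,b)=a\ln(a/b)-a+b$, so that $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$. Given $J=j$, apply (F1) to the independent coordinates $E_k$ and keep the terms with $E_k=1$. This gives
$$\mathcal E\ge\frac\alpha\Delta\sum_{j\ne k}\varphi(g_{jk},g_j)\ge\frac{\alpha}{2\Delta}\sum_{j<k}(\sqrt{g_j}-\sqrt{g_k})^2=\frac\varepsilon2\operatorname{Var}\sqrt{g_J}.$$
Since $\mathbb Eg_J=1$, it follows that
$$\frac1\Delta\sum_j(\sqrt{g_j}-1)^2\le2\operatorname{Var}\sqrt{g_J}\le\frac{4\mathcal E}\varepsilon.$$

For $b=1/\Delta$ and $a\in[0,1]$, we have
$$d(a\|b)=\varphi(a,b)+\varphi(1-a,1-b)\le25\ln\Delta\,(\sqrt a-\sqrt b)^2.$$
Indeed, $\varphi(u,w)\le(u-w)^2/w$ bounds the second term by $8(\sqrt a-\sqrt b)^2$. It bounds the first by $9(\sqrt a-\sqrt b)^2$ when $a\le4b$. When $a>4b$, the first term is at most $a\ln\Delta\le4\ln\Delta\,(\sqrt a-\sqrt b)^2$.

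Therefore $\sum_jd(g_j/\Delta\,\|\,1/\Delta)\le100\,\varepsilon^{-1}\mathcal E\ln\Delta$. Averaging over $y$ proves the case $T=1$.

For general $T$, apply this case to copy $t$ with $Y_t=(Y,E(1),\dots,E(t-1))$. Independence of the copies gives
$$I(E_j;Y)\le\sum_tI(E_j(t);Y_t),\qquad\sum_tI(E(t);Y_t|J(t))\le I(E;Y|J),$$
which completes the proof. ■

The next lemma places a nearly random set almost inside a slightly denser, exactly random set. Put
$$p'=(1+2\varepsilon)p,\qquad\lambda=\varepsilon/\Delta,\qquad\kappa=7\varepsilon^{-2}\ln(1/\lambda).$$
Binary vectors are identified with sets, and $B_u$ denotes the product Bernoulli$(u)$ law on $\{0,1\}^T$.

*Lemma 3:* There is a channel $R$ on $\{0,1\}^T$ that maps $B_p$ to $B_{p'}$ and has the following property. Every law $\nu$ on $\{0,1\}^T$ admits a channel $R_\nu$ that maps $\nu$ to $B_{p'}$ and satisfies, for $S\sim\nu$ and $W\sim R_\nu(\cdot|S)$,
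$$\mathbb E\,\mathrm{KL}\big(R_\nu(\cdot|S)\,\|\,R(\cdot|S)\big)\le\kappa\,\mathrm{KL}(\nu\|B_p),\tag{5}$$
$$\mathbb E|S\setminus W|\le2p\lambda T+3\varepsilon^{-2}\,\mathrm{KL}(\nu\|B_p).\tag{6}$$

*Proof:* For $q\in[0,1]$, define a binary channel $r_q$ as follows. If $q\le(1+\varepsilon)p$, set
$$r_q(1|1)=1-\lambda,\qquad r_q(1|0)=a_q:=1-\lambda-\frac{1-\lambda-p'}{1-q}.$$
Otherwise set $r_q(1|1)=r_q(1|0)=p'$. In both cases an input of mean $q$ produces an output of mean $p'$. Let $c(q)$ be the expected divergence of $r_q$ from $r_p$ under that input.

In the first case, $0<a_q\le p'\le0.66$ and $1-q\ge0.39$. Moreover $a_p\ge2\varepsilon p$ and $|a_q-a_p|\le|q-p|/(1-q)$. By (1),
$$c(q)=(1-q)\,d(a_q\|a_p)\le\frac{4(q-p)^2}{\varepsilon p}\le\frac9\varepsilon\,d(q\|p).$$
The probability of input 1 and output 0 is $q\lambda\le2p\lambda$.

In the second case, (1) gives $q\le3\varepsilon^{-2}d(q\|p)$. This bounds the probability of input 1 and output 0. Furthermore,
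$$c(q)\le q\ln(1/\lambda)+p'\ln(p'/a_p)\le2.2\,q\ln(1/\lambda).$$
Hence $c(q)\le\kappa\,d(q\|p)$ in both cases.

Let $R=r_p^{\otimes T}$. Let $R_\nu$ apply $r_{q_t}$ to coordinate $t$, independently given $S$, where $q_t=\nu(S_t=1|S_1,\dots,S_{t-1})$. Given the earlier inputs and outputs, $W_t$ has mean $p'$, so $W\sim B_{p'}$. Summing the one-coordinate bounds and using $\sum_t\mathbb E\,d(q_t\|p)=\mathrm{KL}(\nu\|B_p)$ proves (5) and (6). ■

*Proof of Theorem 2:* The argument has five steps.

*Step 1: The network.* Take $\Delta$ relays and $N=\lfloor n/2\rfloor-\Delta\ge n/6$ sources. The other $\lceil n/2\rceil$ agents are couriers, arranged in a directed cycle. Each source and each relay hears its own distinct courier. One courier $c$ hears all relays. These links are always active.

The only other potential links go from each source to all relays. In each period of $\tau$ slots, each source is heard according to a fresh independent listener pattern. Out-degrees are at most $\Delta$, and the primary links make every graph strongly connected.

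Give source $i$ the cost $\frac12\|x-X_i\|^2$, with independent $X_i$ uniform on $[0,1)^m$. Give all other agents the cost $\frac12\|x\|^2$. Then $x^*=\frac1n\sum_iX_i$.

Consider $T$ periods and write $\bar K=K^\tau$. Let $\pi$ be the transcript of all relay broadcasts, so that $H(\pi)\le\Delta T\ln\bar K$. Let $E_{ji}\in\{0,1\}^T$ record when relay $j$ hears source $i$, and let $J_i$ be the primary indices of source $i$. A dot collects all values of an index, and $-i$ collects all sources except $i$.

*Step 2: What convergence requires.* Suppose $\gamma>0$ is attained. Fix $\gamma'\in(0,\gamma)$ and put $\Lambda=\lfloor e^{\gamma'\tau T}\rfloor$. Split $\Lambda X_i=U_i+V_i$ into integer and fractional parts. These are independent and uniform.

By Fubini's theorem, rounding $n\Lambda x_c(\tau T)-\sum_iV_i$ gives $\sum_iU_i$ with probability $1-o(1)$ as $T\to\infty$. Fix the seed and all $V_i$ at values for which this remains true. The algorithm is now deterministic.

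Couriers hear only relays and other couriers, so $x_c(\tau T)$ is a function of $\pi$. Fano's inequality gives, for every source $i$,
$$I(U_i;\pi|U_{-i},J_{-i})\ge(1-o(1))\,m\gamma'\tau T.\tag{7}$$

The algorithm defines a transcript $\pi(U,E)$ for every binary array $E$, even one that disconnects the graph. A source's next symbol depends only on its own $U_i$ and the past transcript. A relay's next symbol therefore depends only on $U$, the past transcript and its own row $E_{j\cdot}$. By induction on time, there are sets $\mathcal A_j(U,\pi)$ such that
$$\pi(U,E)=\pi\iff E_{j\cdot}\in\mathcal A_j(U,\pi)\ \text{ for all }j.\tag{8}$$

*Step 3: Choosing a source.* Given $(U,J)$, the columns $E_{\cdot i}$ are independent. By (F1), some source $i$ satisfies $I(E_{\cdot i};\pi|U,J)\le H(\pi)/N$. Fix this source and put $\Xi=(U,J_{-i})$.

Given $\Xi$, the transcript depends on $J_i$ only through $E_{\cdot i}$. Lemma 2 yields
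$$D:=\sum_jI(E_{ji};\pi|\Xi)\le\frac{101\ln\Delta}{\varepsilon}\cdot\frac{\Delta T\ln\bar K}{N}.\tag{9}$$

Given $\Xi$, the arrays $E_{j,-i}$ are independent of one another and of $E_{\cdot i}$. The chain rule, (F2) and (F1) therefore give
$$\sum_jI(E_{j\cdot};\pi|\Xi)\le D+\sum_jI(E_{j,-i};\pi|\Xi,E_{\cdot i})\le D+H(\pi|\Xi).\tag{10}$$

*Step 4: Resampling the listeners.* Draw $(\Xi,\pi)$ from its true law, and draw $W\sim B_{p'}$ independently. Given these, draw rows $\tilde E_{j\cdot}$ independently over $j$, as follows.

- Apply Lemma 3 to the law of $E_{ji}$ given $(\Xi,\pi)$. Draw $\tilde E_{ji}$ from the resulting coupling, conditioned on the output being $W$.
- Draw $\tilde E_{j,-i}$ from the true law of $E_{j,-i}$ given $\Xi$, $\pi$ and $E_{ji}=\tilde E_{ji}$.

Each triple $(\Xi,\pi,\tilde E_{j\cdot})$ has the same law as $(\Xi,\pi,E_{j\cdot})$. By (8), $\pi=\pi(U,\tilde E)$ almost surely. The array $\tilde E$ may disconnect the graph. This is harmless, since (7) concerns only the law of $(\Xi,\pi)$, which is unchanged.

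Define a reference law $Q$ for $(W,\tilde E)$ that depends only on $J_{-i}$. Under $Q$, $W\sim B_{p'}$ and the rows are independent given $W$. Each pair $(\tilde E_{j\cdot},W)$ has the law obtained by drawing the row from its prior given $J_{-i}$ and passing its $i$th entry through $R$.

Let $\mathcal K$ be the expected divergence from $Q$ of the law of $(W,\tilde E)$ given $(\Xi,\pi)$. Both laws have the same $W$-marginal and have independent rows given $W$. So $\mathcal K$ is the sum over $j$ of the divergences for the pairs $(\tilde E_{j\cdot},W)$. Expanding each by the chain rule, row first, and using (5) and (10), we obtain
$$\mathcal K\le\sum_jI(E_{j\cdot};\pi|\Xi)+\kappa D\le H(\pi|\Xi)+(1+\kappa)D.$$

On the other hand, $Q$ does not depend on $(U,\pi)$, and $\pi$ is a function of $(U,\tilde E)$. Hence
$$\mathcal K\ge I(U,\pi;\tilde E|J_{-i})=I(U;\tilde E|J_{-i})+H(\pi|\Xi).$$
The transcript entropy cancels, leaving
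$$I(U;\tilde E|J_{-i})\le(1+\kappa)D.\tag{11}$$

*Step 5: Counting the symbols heard.* Let $Z=\bigcup_j\tilde E_{ji}$ be the set of periods in which some relay hears source $i$ under $\tilde E$. By (6) and $\Delta\lambda=\varepsilon$,
$$\mathbb E|Z|\le p'T+2\varepsilon pT+3\varepsilon^{-2}D\le\frac{(1+6\varepsilon)T}{\Delta}+3\varepsilon^{-2}D.$$

Given $(U_{-i},\tilde E)$, the transcript is determined by what source $i$ sends during $Z$. It therefore takes at most $\bar K^{|Z|}$ values. Together with (11), this gives
$$\begin{aligned}I(U_i;\pi|U_{-i},J_{-i})&\le I(U;\tilde E|J_{-i})+H(\pi|U_{-i},J_{-i},\tilde E)\\&\le(1+\kappa)D+\mathbb E|Z|\ln\bar K\\&\le\frac{(1+6\varepsilon)T\ln\bar K}{\Delta}+\frac{8\ln(\bar K\Delta/\varepsilon)}{\varepsilon^2}\,D.\end{aligned}$$
Insert (7), (9) and $N\ge n/6$, and divide by $m\tau T$. Letting $T\to\infty$ and then $\gamma'\uparrow\gamma$ proves (4). ■

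*Corollary 1:* If $\Delta\ge2$ and $\Delta\ln(Kn)=o(\sqrt n)$ as $n\to\infty$, then
$$\frac{\ln K}{2m\Delta}\le\gamma^*(n,\Delta)\le(1+o(1))\frac{\ln K}{m\Delta}.$$
For all $\Delta\ge2$ and $\sqrt n\ge2\ln(Kn)$, there is an absolute constant $C$ such that
$$\gamma^*(n,\Delta)\le C\,\frac{\ln K}{m}\max\left\{\frac1\Delta,\frac{\ln(Kn)}{\sqrt n}\right\}.$$

*Proof:* The lower bound is Theorem 1. For the first upper bound, use (4) with $\tau=1$, let $n\to\infty$, and then let $\varepsilon\to0$. For the second, use (4) with $\tau=1$, $\varepsilon=0.1$ and degree $\min\{\Delta,\lfloor\sqrt n/\ln(Kn)\rfloor\}$. ■

*Remark 2:* On a known fixed strongly connected digraph, jobs can be pipelined along one in-tree and one out-tree, with each agent broadcasting at most two blocks per job. The proof of Theorem 1 then gives every exponent below $\ln K/(2m)$. The factor $\Delta$ is thus caused by unknown switching, and not by imbalance alone. By (4), for fixed $K$ and $\Delta$ it persists even if the graph switches only once every $\tau=o(n)$ slots.

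**Example:** Since the results are asymptotic, a worked case is given in place of a simulation. Let $m=1$, $K=2$ and $\Delta=10$. On a known fixed digraph, the agents can gain nearly $0.5$ correct bits of $x^*$ per slot. Under arbitrary switching, Theorem 1 guarantees nearly $0.05$ bits per slot for every $n$. As $n\to\infty$, Theorem 2 shows that no algorithm can guarantee more than $0.1$ on every network.

**Conclusions:** For finite-level broadcasts over switching strongly connected digraphs with unknown listeners, the optimal worst-case linear exponent has been determined within a factor $2+o(1)$ when $\Delta\ge2$ and $\Delta\ln(Kn)=o(\sqrt n)$. It is inversely proportional to the number of potential listeners and does not depend on the conditioning of the costs.

Several limitations remain. The algorithm serves to identify the rate: it uses auxiliary variables, and its transient is not bounded efficiently. The converse does not cover agents that are told their current out-degrees. The factor of two is open. So is the order of the exponent when every link may occur, which for fixed $K$ is shown here only to lie between $\Omega(1/(mn))$ and $O(\ln n/(m\sqrt n))$.

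## References

[1] Y. Yuan, L. Shi, and W. He, "A linear algorithm for quantized event-triggered optimization over directed networks," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 6, pp. 1095–1098, 2022.

[2] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Contr.*, vol. 57, no. 9, pp. 2348–2354, 2012.

[3] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Contr.*, vol. 56, no. 2, pp. 279–292, 2011.

[4] Y. Kajiyama, N. Hayashi, and S. Takai, "Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions," *IEEE Trans. Autom. Contr.*, vol. 66, no. 3, pp. 1254–1261, 2021.

[5] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304, 2021.

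[6] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," arXiv:2104.03649, 2021.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2597–2633, 2017.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, no. 3, pp. 231–243, 1987.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," in *Proc. NeurIPS*, 2021.

[11] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482, 2026.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. Allerton Conf.*, 2015.

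[13] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," in *Proc. DISC*, 2011.

[14] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Contr.*, vol. 37, no. 12, pp. 1936–1948, 1992.

[15] S. Banerjee, P. Gupta, and S. Shakkottai, "Towards a queueing-based framework for in-network function computation," *Queueing Syst.*, vol. 72, 2012.

[16] F. Alimisis, P. Davies, and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," in *Proc. ICML*, 2021.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, pp. 702–732, 2004.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, pp. 445–446, 1986.

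[19] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. Math.*, vol. 194, no. 3, pp. 795–815, 2021.
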